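# The Price of an Unknown Link: Elicitation Geometry Determines Minimax Regret in Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-arm contextual bandits in which a statistical functional of the reward follows a single-index model with a shared unknown monotone link. The context distribution is arbitrary and unknown. We determine the minimax regret exponent for every location functional elicited by a convex loss whose expected curvature is bounded above and below. If that curvature has Hölder exponent $\gamma$ and the link has smoothness $s\ge1$, the exponent is $\max\{1/2,\,1-(1+\gamma)s/(2s+1)\}$. Arbitrary monotone links behave like $s=1$. The decision boundary can therefore be learned at the parametric exponent exactly when $\gamma s\ge1/2$. For example, with bounded rewards and an arbitrary monotone link, the regret is $\widetilde\Theta(\sqrt n)$ for the mean and $\widetilde\Theta(n^{2/3})$ for every other expectile. The upper bound removes the first-order effect of the link by defensive forecasting. The lower bound shows that rough curvature always produces preference reversals that an unknown link can hide.

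## 1 Introduction

The best action in a contextual bandit can be much simpler than the rewards that define it. In the shared-link single-index model, arm $a$ has value $g(\beta_a^\top x)$ at context $x$, where $g$ is unknown and increasing. The values are nonparametric, but the best arm maximizes $\beta_a^\top x$ whatever $g$ may be.

Arya and Ong (2026) turn this observation into a greedy algorithm that never estimates $g$. They introduce a general statistical functional $T$ of the reward distribution and then specialize to the mean. For the mean they prove logarithmic regret with two arms, Gaussian contexts and a local stability condition. Elicitation theory enters their work as an interpretation of that condition.

This paper asks how far the underlying principle reaches: *for which functionals can the decision boundary be learned without paying for the link?* We allow any number of arms and any context distribution, so the parametric benchmark is $\sqrt n$. The functional may be a quantile, an expectile, a robust mean or a shortfall risk measure.

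The answer depends on one feature of the elicitation geometry, the Hölder exponent $\gamma_T$ of the curvature of the expected loss. For links of smoothness $s$, the minimax regret exponent is

$$
\boxed{\;\rho(T,s)=\max\Big\{\frac12,\;1-\frac{(1+\gamma_T)s}{2s+1}\Big\}.\;}
$$

With a known Lipschitz link, the exponent is $1/2$ for all of these functionals, so any excess is the price of the link. When $\gamma_T s\ge1/2$ there is no price in the exponent. When $\gamma_T=0$ the exponent is $(s+1)/(2s+1)$, as in a one-dimensional nonparametric bandit, although the optimal policy is linear.

We make three contributions. First, we give an algorithm, *Defensive Boundary Learning* (DBL), that attains this exponent without requiring the indices to be identifiable or the curvature to be estimable. Second, we prove a matching lower bound for each functional separately, and not only for a worst-case member of a smoothness class. Third, we obtain rates that are sharp up to logarithms for quantiles and expectiles.

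**Notation.** Write $[K]=\{1,\dots,K\}$ and $\operatorname{soft}_u(z)=\operatorname{sgn}(z)(|z|-u)_+$. Let $\operatorname{clip}_u$ be projection onto $[-u,u]$. Constants $c,C>0$ may change between lines and never depend on $n,d,K$. A tilde on $O$ or $\Theta$ hides logarithmic factors. We take $n\ge3$ and $K,d\ge2$.

## 2 Setup and Related Work

Contexts $X_1,\dots,X_n$ are i.i.d. from an unknown distribution on the unit ball of $\mathbb R^d$. At time $t$ the learner sees $X_t$, selects $A_t\in[K]$, and observes a fresh draw $Y_t\sim F_{A_t,X_t}$. We write $\mathbb E_t$ for expectation given the past and $X_t$.

The functional $T$ is elicited by a convex loss $\varphi(y-r)$. Let $\psi$ be a nondecreasing version of $\varphi'$ and put

$$
v_F(r)=\mathbb E_F\,\psi(Y-r),\qquad w_F(r)=-v_F'(r).
$$

Then $T(F)$ solves $v_F(r)=0$, and $w_F$ is the curvature of the expected loss.

**Assumption 1 (Elicitation).** The function $\psi$ takes both positive and negative values. The class $\mathcal F$ of reward laws is a nonempty convex set of compactly supported distributions, closed under convolution with any compactly supported distribution. Let $\mathcal F_B$ denote its members supported in $[-B,B]$. For each $B$, the functions $v_F$, $F\in\mathcal F_B$, are uniformly Lipschitz on $[0,1]$.

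By translation, they are then uniformly Lipschitz on every bounded interval. If $\psi$ is locally Lipschitz, $\mathcal F$ may consist of all compactly supported distributions. For quantiles it may consist of those with density at most one.

For $s\ge1$, let $\mathcal G_s$ be the nondecreasing maps $[-1,1]\to[0,1]$ whose Hölder norm of order $s$ is at most a constant $\Lambda$. Let $\mathcal G_\uparrow$ be all nondecreasing maps $[-1,1]\to[0,1]$; for this class we set $s=1$. Throughout,

$$q=2+1/s .$$

**Assumption 2 (Shared-link rewards).** There are unit vectors $\beta_a$ and a link $g$ in the given class such that $m_a(x):=T(F_{a,x})=g(\beta_a^\top x)$. Each $F_{a,x}$ belongs to $\mathcal F_\Lambda$ and has $w_{F_{a,x}}\ge1/\Lambda$ almost everywhere on $[0,1]$.

Apart from these conditions, $F_{a,x}$ may depend arbitrarily on $(a,x)$. The regret is

$$
R_n=\sum_{t=1}^n\Big\{\max_a m_a(X_t)-m_{A_t}(X_t)\Big\}.
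$$

Let $R_n^\star(\Lambda)$ be the minimax value of $\mathbb E R_n$ under Assumption 2. For fixed $K$ and $d$, the *regret exponent* is

$$
\rho(T,s)=\lim_{\Lambda\to\infty}\ \limsup_{n\to\infty}\frac{\log R_n^\star(\Lambda)}{\log n}.
$$

Call $\gamma\in[0,1]$ *admissible* if for every $B$ there is $H_B<\infty$ with

$$
|w_F(r)-w_F(r')|\le H_B|r-r'|^\gamma\quad\text{for all }F\in\mathcal F_B\text{ and a.e. }r,r'\in[0,1]. \tag{1}
$$

Zero is always admissible. The *curvature exponent* $\gamma_T$ is the supremum of the admissible values. Like $\rho$, it depends on both $\psi$ and $\mathcal F$.

**Related work.** Single-index bandits have been studied for mean rewards, with a shared index (Kang et al., 2026; Dey et al., 2026) or with arm-specific indices and links (Ma and Cai, 2026). For the mean, importance weighting evaluates a policy without a reward model. The $\sqrt n$ rate in our setting then follows from Auer et al. (2002) and Beygelzimer et al. (2011). That argument needs an unbiased estimate of the value from one reward, which is unavailable for quantiles and expectiles.

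For elicitable risk measures, Saux and Maillard (2023) obtain $\widetilde O(d\sqrt n)$ regret in linear models. Farsang et al. (2022) extend the regression reduction of Foster and Rakhlin (2020) to expectiles. Such reductions pay for the complexity of the whole reward class, including the link. Our result identifies when that payment is necessary and how much of it can be avoided.

The algorithm draws on defensive forecasting (Vovk et al., 2005), online calibration of elicitable properties (Noarov and Roth, 2023), balancing weights (Hirshberg and Wager, 2021), and the exploration bonus of Beygelzimer et al. (2011). The lower bound uses moment matching, as in the estimation of nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011).

## 3 Approximate Identification of the Rewards

In this section and the next, fix $\Lambda$ and an admissible $\gamma\le1/(2s)$. Rescale $\psi$ so that $|\psi(y-r)|\le1$ for $|y|\le\Lambda$ and $r\in[0,1]$. The laws in Assumption 2 then satisfy $\kappa\le w_F\le C$ on $[0,1]$ for a constant $\kappa\in(0,1]$.

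Given a guess $r\in[0,1]$ of $m=T(F)$, consider the corrected guess $r+\alpha\psi(Y-r)$. For $h\in(0,1]$, let $r^-=(1-h)r$, so that $r\in[r^-,r^-+h]\subset[0,1]$. Define

$$
\widehat w=\frac{\psi(Y-r^-)-\psi(Y-r^--h)}{h},\qquad \bar w=\mathbb E_F\widehat w. \tag{2}
$$

**Proposition 3 (Bias of one correction).** We have $0\le\widehat w\le2/h$, $\ \kappa\le\bar w\le C$ and $\mathbb E_F\widehat w^2\le C/h$. For $\alpha\in[0,1/\kappa]$,

$$
\big|\mathbb E_F\{r+\alpha\psi(Y-r)\}-m-(\alpha\bar w-1)(m-r)\big|\le C(|m-r|+h)^{1+\gamma}.
$$

*Proof.* The range of $\widehat w$ follows from monotonicity of $\psi$. The mean $\bar w$ is the average of $w_F$ over $[r^-,r^-+h]$, and $\widehat w^2\le2\widehat w/h$. Since $v_F(r)=\int_r^m w_F$, the expression to be bounded is $\alpha|\int_r^m(w_F-\bar w)|$. Now apply (1). ∎

Taking $\alpha=1/\bar w$ would remove the first-order bias. But $\bar w$ is an arbitrary function of the context and cannot be estimated. DBL instead switches $\alpha$ between $0$ and $1/\kappa$. This controls the sign of $\alpha\bar w-1$, which is enough to make the first-order biases cancel over time.

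## 4 Defensive Boundary Learning (DBL)

We first replace the model by finite families. A *policy* maps $X_1,\dots,X_t$ to an arm $\pi_t$, and a *forecaster* maps them to a vector $f_t\in[0,1]^K$. Put $m_{t,a}=m_a(X_t)$ and $u_k=2^{-k}$ for $0\le k\le k_*=\lceil\log_2n\rceil$.

**Lemma 4 (Finite covers).** Let $D=CKd\log^3(Kn)$ with $C$ large enough. There are a set $\Pi$ of policies and sets $\mathcal E_k$ of forecasters with

$$\log|\Pi|\le D,\qquad \log|\mathcal E_k|\le Du_k^{-1/s},$$

such that the following holds on every instance with probability at least $1-1/n$. Some $\pi^\star\in\Pi$ selects an optimal arm in every round, and for each $k$ some $f^k\in\mathcal E_k$ satisfies $|f^k_{t,a}-m_{t,a}|\le u_k$ for all $t,a$.

DBL maintains three *markets*. A market is a finite set of bettors with positive initial capitals $W_0(i)$ summing to one. Bettor $i$ receives a return $\xi_t(i)\in[-1/2,1/2]$, and its capital becomes $W_t(i)=W_{t-1}(i)\{1+\xi_t(i)\}$.

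**Lemma 5 (Defensive betting).** Suppose that $\sum_iW_{t-1}(i)\,\mathbb E_t\xi_t(i)\le0$ in every round. Then, with probability at least $1-2/n$, every bettor satisfies

$$
\sum_{t=1}^n\big\{\mathbb E_t\xi_t(i)-2\,\mathbb E_t\xi_t(i)^2\big\}\le2\log\frac n{W_0(i)} .
$$

The tuning parameters are

$$
\eta=\sqrt{\frac D{Kn}},\qquad \delta=\Big(\frac{KD}n\Big)^{(1+\gamma)/q},\qquad \zeta=\frac{C_0\delta}K,\qquad c_0=\frac\kappa{20},
$$

where the constant $C_0\ge1$ is fixed in Appendix A.4.

We now drop the round index. For each arm, DBL computes a share $\mu_a$, a sampling probability $p_a$, a guess $r_a$, a window $h_a$ and a weight $\alpha_a$. After playing $A$ and observing $Y$, it forms $\widehat w$ from (2) with $(r,h)=(r_A,h_A)$. It also forms

$$
Z_a=r_a+\frac{\mathbb 1\{A=a\}}{p_a}\,\alpha_a\psi(Y-r_a),\qquad U_a=Z_a+\frac\zeta{p_a}.
$$

**The level market** tests the guesses. A bettor is a pair $(k,f)$ with $f\in\mathcal E_k$. Its stake and return are

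$$
\ell_a(r)=\operatorname{clip}_{u_k}\{\operatorname{soft}_{2u_k}(f_a-r)\},\qquad \xi=c_0\,\ell_A(r_A)\,\psi(Y-r_A).
$$

**The slope market** tests the weights. A bettor is a tuple $(k,f,f',\nu,\sigma)$ with $k\ge1$, $f\in\mathcal E_k$, $f'\in\mathcal E_{k-1}$, $\nu\in\Pi\cup\{\mu\}$ and $\sigma=\pm1$. Here a policy is identified with the point mass on its recommended arm. With

$$
z_a=\operatorname{clip}_{5u_k}\{\operatorname{soft}_{2u_k}(f_a-r_a)-\operatorname{soft}_{2u_{k-1}}(f'_a-r_a)\},
$$

the stake and return are

$$
\ell'_a=\sigma u_k^{-1/s}\nu_az_a,\qquad \xi=\frac{c_0\eta}{p_A}\,\ell'_A\,(\alpha_A\widehat w-1).
$$

**The policy market** selects the action. A bettor is a policy $\pi\in\Pi$, with return

$$\xi=c_0\eta\Big(U_{\pi}-\sum_a\mu_aU_a\Big).$$

Initial capital in the policy market is uniform. In the other two markets it is divided equally among the scales $k$, and then equally within each scale.

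**Algorithm 1 (DBL).** For $t=1,\dots,n$:

1. Observe $X_t$. Let $\mu_a$ be the fraction of policy capital recommending arm $a$. Set $p_a=(1-K\zeta)\mu_a+\zeta$ and $h_a=(\eta/p_a)^{2/q}$.
2. Let $S_a(r)$ be the capital-weighted sum of the stakes $\ell_a(r)$, a continuous function of $r$. If $S_a(0)\le0$, set $r_a=0$. Otherwise, if $S_a(1)\ge0$, set $r_a=1$. Otherwise take a zero of $S_a$ in $(0,1)$.
3. Let $S'_a$ be the capital-weighted sum of the stakes $\ell'_a$. Set $\alpha_a=0$ if $S_a'\ge0$, and $\alpha_a=1/\kappa$ otherwise.
4. Draw $A_t\sim p$, observe $Y_t$, and update all capitals.

The key property of DBL concerns the bias $b_{t,a}=\mathbb E_tZ_{t,a}-m_{t,a}$.

**Proposition 6 (Cancellation of bias).** Suppose that $\eta\le\zeta\le1/(2K)$. With probability at least $1-5/n$, the event in Lemma 4 occurs and every $\nu\in\Pi\cup\{\mu\}$ satisfies

$$
\Big|\sum_{t,a}\nu_{t,a}b_{t,a}\Big|\le C_1\delta\Big(n\log n+\sum_{t,a}\frac{\nu_{t,a}}{Kp_{t,a}}\Big).
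$$

The constant $C_1$ does not depend on $C_0$.

The guesses have the nonparametric accuracy $n^{-1/q}$, whereas the average bias has the smaller order $n^{-(1+\gamma)/q}$. The next section shows that this remainder cannot be removed.

## 5 Elicitation Geometry and Preference Reversals

For an integer $L\ge1$, call $G,G'\in\mathcal F$ an *$(L,h,\omega)$-reversal* if there are points $0\le r_0<\dots<r_{L+1}\le h$ with

$$
(-1)^i\{v_G(r_i)-v_{G'}(r_i)\}\ge\omega>0,\qquad i=0,\dots,L+1 .
$$

If $G$ and $G'$ are both mixed with a suitable third distribution, a small change in that common component reverses their ranking $L+1$ times. This is a repeated violation of the independence axiom, of the kind described by Allais (1953). The mean has no reversals, because $v_G-v_{G'}$ is constant.

Rough curvature always produces reversals, of any order.

**Proposition 7 (Roughness forces reversals).** Under Assumption 1, let $\gamma_T<\gamma'<1$ and $L\ge1$. There are $B,c>0$ and a sequence $h\downarrow0$ along which $\mathcal F_B$ contains an $(L,h,ch^{1+\gamma'})$-reversal.

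An unknown link can vary the common component independently at many contexts. If each context is visited too rarely, the learner cannot tell which ranking is in force, even when the ranking is the same everywhere.

**Proposition 8 (Reversals force regret).** Under Assumption 1, for every $B$ there are $\Lambda,c>0$, depending only on $\psi,\mathcal F,B,s$, with the following properties.

(a) $R_n^\star(\Lambda)\ge c\sqrt n$ for all $n$.

(b) If $\mathcal F_B$ contains an $(L,h,\omega)$-reversal with $h\le c$, then $R_n^\star(\Lambda)\ge cn\omega$ for all $n\le ch^{-q+2/L}$.

The hard instances need only two arms, two dimensions and two candidate optimal policies. Their links are infinitely differentiable, with derivative between $1/8$ and $3/8$.

## 6 Regret Guarantees

**Theorem 9 (Regret of DBL).** Suppose that Assumptions 1 and 2 hold, and let $\gamma\le1/(2s)$ be admissible. Then DBL satisfies

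$$
\mathbb E R_n\le C\,n\Big(\frac{K^2d}{n}\Big)^{(1+\gamma)/q}\log^{5/2}(Kn).
$$

If the link is known and $\Lambda$-Lipschitz, the bound holds with $1/s=0$ and $\gamma=0$, and equals $\widetilde O(K\sqrt{dn})$.

When $K\zeta>1/2$ the bound is trivial, and DBL may play arbitrarily. Combining Theorem 9 with Section 5 gives the main result.

**Theorem 10 (Classification).** For every pair $(\psi,\mathcal F)$ satisfying Assumption 1, every $s\ge1$ and all $K,d\ge2$, the regret exponent over $\mathcal G_s$ is

$$
\rho(T,s)=\max\Big\{\frac12,\;1-\frac{(1+\gamma_T)s}{2s+1}\Big\}.
$$

Over $\mathcal G_\uparrow$ it is $\max\{1/2,(2-\gamma_T)/3\}$. In particular, $\rho(T,s)=1/2$ if and only if $\gamma_Ts\ge1/2$.

*Proof.* For the upper bound, apply Theorem 9 to admissible values $\gamma\le1/(2s)$ approaching $\min\{\gamma_T,1/(2s)\}$. Note that $(1+\gamma)/q=1/2$ at $\gamma=1/(2s)$.

Proposition 8(a) gives $\rho\ge1/2$, which settles the case $\gamma_T\ge1/(2s)$. Otherwise fix $\gamma'\in(\gamma_T,1)$ and $L\ge1$. Apply Proposition 8(b) to the reversals from Proposition 7, with $n=\lfloor ch^{-q+2/L}\rfloor$. This gives

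$$\rho\ge1-\frac{1+\gamma'}{q-2/L}.$$

Let $L\to\infty$ and $\gamma'\downarrow\gamma_T$. ∎

## 7 Illustrations

The exponent $\gamma_T$ can be read from $w_F$. For a quantile, $w_F$ is the density. For the $\tau$-expectile it is $\tau+(1-2\tau)F(r)$. For Huber's functional with threshold one it is $\mathbb P_F(|Y-r|<1)$.

| Functional | Bounded reward laws | $\gamma_T$ | $\rho$ for $\mathcal G_\uparrow$ | $\rho$ for $\mathcal G_2$ |
|---|---|---|---|---|
| Mean, entropic risk | all | $1$ | $1/2$ | $1/2$ |
| Expectile, Huber | density at most one | $1$ | $1/2$ | $1/2$ |
| Expectile ($\tau\ne\frac12$), Huber | all | $0$ | $2/3$ | $3/5$ |
| Quantile | $\gamma$-Hölder density | $\gamma$ | $\max\{\frac12,\frac{2-\gamma}3\}$ | $\max\{\frac12,\frac{3-2\gamma}5\}$ |

Expectiles are the only elicitable law-invariant coherent risk measures (Bellini and Bignozzi, 2015; Ziegel, 2016). With unrestricted bounded rewards, the mean is therefore the only such measure for which an unknown link leaves the exponent at $1/2$.

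For the two main examples, explicit reversals give sharper statements.

**Corollary 11 (Expectiles and quantiles).** Fix $K,d,s$, a level $\tau\in(0,1)$ and a sufficiently large $\Lambda$.

(a) For the $\tau$-expectile with $\tau\ne1/2$, on all compactly supported laws,
$$R_n^\star(\Lambda)=\widetilde\Theta\big(n^{(s+1)/(2s+1)}\big).$$

(b) Let $\gamma\in[0,1]$. For the $\tau$-quantile, on compactly supported densities whose supremum and $\gamma$-Hölder constant are at most one,
$$R_n^\star(\Lambda)=\widetilde\Theta\big(\sqrt n+n^{1-(1+\gamma)s/(2s+1)}\big).$$

## 8 Conclusion

A shared monotone link always makes the optimal policy linear. Whether that policy can be learned at the parametric exponent depends on the product of the smoothness of the link and the smoothness of the loss curvature. The threshold is $1/2$, and Theorem 10 gives the exact exponent below it.

These results are information-theoretic: DBL enumerates exponentially many bettors and uses the class constants for tuning. They are also worst-case over context distributions. The corresponding classification under margin and diversity conditions, where the benchmark is logarithmic, remains open.

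## Appendix A. Proofs for the Algorithm and Its Regret

### A.1 Proof of Lemma 4

We encode a function by the mistakes of a consistent predictor, following Ben-David et al. (2009) and Wu et al. (2023). Let $\mathcal C$ be a class of maps with at most $K$ values that induces at most $M$ patterns on any $2n$ points. Extend the i.i.d. contexts to time $2n$, and put $J=\lceil\log_2(M^2n^3)\rceil$.

Let $N<n$ be a power of two. Consider the event that two members of $\mathcal C$ agree on $X_1,\dots,X_N$ and disagree on at least $J$ of the next $N$ contexts. Swapping each pair $X_i,X_{N+i}$ independently with probability $1/2$ preserves the distribution. For a fixed pair of patterns with at least $J$ disagreements, all disagreements land in the second half with probability at most $2^{-J}$. The event therefore has probability at most $M^22^{-J}\le n^{-3}$.

Associate a rule with each list of at most $1+J\lceil\log_2n\rceil$ pairs (round, value). On listed rounds it outputs the listed value. On other rounds in $(N,2N]$ it follows a member of $\mathcal C$ consistent with its own first $N$ outputs, and acts arbitrarily if there is none. Outside the events above, every member of $\mathcal C$ is reproduced exactly by one rule: list the first round and all subsequent mistakes. The logarithm of the number of rules is at most $C\log(Mn)\log^2(Kn)$.

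Any $N$ linear forms on $\mathbb R^p$ have at most $(2N+1)^p$ sign patterns. Hence $\log M\le CKd\log(Kn)$ for the maps $x\mapsto\arg\max_a\beta_a^\top x$, with ties broken by index. This gives $\Pi$.

For indicators of open or closed halfspaces, $\log M\le Cd\log n$. If $g\in\mathcal G_\uparrow$, then

$$u_k\sum_{j=1}^{1/u_k}\mathbb 1\{g(\beta_a^\top x)\ge ju_k\}$$

is within $u_k$ of $m_a(x)$, and each indicator is that of a halfspace. Using one rule for each pair $(a,j)$ gives $\log|\mathcal E_k|\le D/u_k$. The total failure probability for the two classes is at most $2n\cdot n^{-3}\le1/n$.

The class $\mathcal G_s$ has sup-norm entropy at most $Cu^{-1/s}$ at scale $u$ (Kolmogorov and Tikhomirov, 1959). Combining a $u_k/2$-net for $g$ with a $cu_k$-net for each $\beta_a$ gives

$$\log|\mathcal E_k|\le Cu_k^{-1/s}+Kd\log(C/u_k)\le Du_k^{-1/s}.$$

For a known Lipschitz link only the nets for $\beta_a$ are needed, so the lemma holds with $1/s=0$. The rest of Appendix A also applies with $1/s=0$. ∎

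### A.2 Proof of Lemma 5

The total capital is a nonnegative supermartingale starting at one. With probability at least $1-1/n$, it is at most $n$ at time $n$, so that $\prod_t(1+\xi_t(i))\le n/W_0(i)$ for every $i$.

For $|x|\le1/2$ we have $(1+x)^{-1}\le1-x+2x^2$. Therefore

$$
Q_t(i)=\prod_{j\le t}\frac{\exp\{\mathbb E_j\xi_j(i)-2\mathbb E_j\xi_j(i)^2\}}{1+\xi_j(i)}
$$

is also a nonnegative supermartingale starting at one. Markov's inequality for $\sum_iW_0(i)Q_n(i)$ gives $Q_n(i)\le n/W_0(i)$ for every $i$, with probability at least $1-1/n$. Multiply the two bounds and take logarithms. ∎

### A.3 Proof of Proposition 6

Put $e_a=|m_a-r_a|$. Since $p_a\ge\zeta\ge\eta$,

$$
h_a\le1,\qquad \frac\eta{p_ah_a}=h_a^{1/(2s)}\le1. \tag{3}
$$

**Step 1: Lemma 5 applies.** Level returns are bounded by $c_0$. Their capital-weighted conditional mean is $c_0\sum_ap_aS_a(r_a)v_{F_{a,X_t}}(r_a)$. Each term is nonpositive by step 2 of the algorithm, because $v_F(0)\ge0\ge v_F(1)$ when $T(F)\in[0,1]$.

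For slope returns, $|\ell_a'|\le5u_k^{1-1/s}\le5$ and $|\alpha_A\widehat w-1|\le2/(\kappa h_A)$. By (3), $|\xi|\le10c_0/\kappa=1/2$. Their capital-weighted conditional mean is $c_0\eta\sum_aS_a'(\alpha_a\bar w_a-1)$. Each term is nonpositive by step 3, because $\bar w_a\ge\kappa$.

We work on the intersection of the event in Lemma 4 and the events in Lemma 5 for these two markets. It has probability at least $1-5/n$. For bettors of scale $k$, the right side of Lemma 5 is at most $CDu_k^{-1/s}$. That lemma holds for all bettors at once, so we may choose them after seeing the whole sequence.

**Step 2: Accuracy of the guesses.** Consider the level bettor $(k,f^k)$ and write $\ell_a=\ell_a(r_a)$. If $\ell_a\ne0$, then $|f^k_a-r_a|>2u_k$. Thus $e_a>u_k\ge|\ell_a|$, and $\ell_a$ has the sign of $m_a-r_a$. It follows that $\ell_av_{F_{a,X_t}}(r_a)\ge\kappa\ell_a^2$, and hence

$$
\mathbb E_t\xi-2\mathbb E_t\xi^2\ge(c_0\kappa-2c_0^2)\sum_ap_a\ell_a^2 .
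$$

If $e_a\ge4u_k$, then $|\ell_a|=u_k$. Lemma 5 therefore gives

$$\sum_{t,a}p_a\mathbb 1\{e_a\ge4u_k\}\le CDu_k^{-q}.$$

Every $e_a$ is either at most $4/n$ or lies in some $[4u_k,8u_k)$. Summing over scales yields

$$
\sum_{t,a}p_ae_a^q\le CD\log n. \tag{4}
$$

**Step 3: The first-order bias.** Let $z^k_a$ be the value of $z_a$ for the pair $(f^k,f^{k-1})$. Since $|f_a^k-f_a^{k-1}|\le3u_k$ and the two thresholds differ by $2u_k$, clipping is inactive. Moreover, $z_a^k=0$ when $e_a\le u_k$. The sum over scales telescopes, and $\operatorname{soft}_2(f_a^0-r_a)=0$, so

$$
\Big|\sum_{k=1}^{k_*}z_a^k-(m_a-r_a)\Big|\le\frac3n. \tag{5}
$$

For the slope bettor $(k,f^k,f^{k-1},\nu,\sigma)$, Proposition 3 gives

$$
\mathbb E_t\xi=c_0\sigma\eta u_k^{-1/s}\sum_a\nu_az_a^k(\alpha_a\bar w_a-1),\qquad
\mathbb E_t\xi^2\le C\eta^2u_k^{-2/s}\sum_a\frac{\nu_a(z_a^k)^2}{p_ah_a}.
$$

Apply Lemma 5 with both signs and use (3):

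$$
\Big|\sum_{t,a}\nu_az_a^k(\alpha_a\bar w_a-1)\Big|\le\frac{CD}\eta+C\sum_{t,a}\nu_ah_a^{1/(2s)}u_k^{2-1/s}\,\mathbb 1\{u_k<e_a\}.
$$

The geometric sum of $u_k^{2-1/s}$ over $u_k<e_a$ is at most $2e_a^{2-1/s}$. Also,

$$h_a^{1/(2s)}e_a^{2-1/s}\le(e_a+h_a)^{2-1/(2s)}\le C(e_a+h_a)^{1+\gamma},$$

because $2-1/(2s)\ge3/2\ge1+\gamma$ and $e_a+h_a\le2$. Summing over $k$ and using (5) and Proposition 3, we obtain

$$
\Big|\sum_{t,a}\nu_ab_a\Big|\le\frac{CD\log n}\eta+C\sum_{t,a}\nu_a(e_a+h_a)^{1+\gamma}. \tag{6}
$$

**Step 4: The remainder.** Put $\varepsilon=K\eta\le1$ and $\theta=2(1+\gamma)/q\le1$, so that $\delta=\varepsilon^\theta$. Since $h_a^{q/2}=\eta/p_a$, the arithmetic–geometric mean inequality gives

$$(e_a+h_a)^{q/2}\le C\Big(\frac\eta{p_a}+\frac{p_ae_a^q}\eta\Big).$$

For $y\ge0$ we have $y^\theta\le\delta(1+y/\varepsilon)$. Using $\eta\varepsilon=D/n$,

$$
(e_a+h_a)^{1+\gamma}\le C\delta\Big(1+\frac1{Kp_a}+\frac nD\,p_ae_a^q\Big).
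$$

Insert this into (6), apply (4), and use $D/\eta=n\varepsilon\le n\delta$. None of the constants depends on $C_0$. ∎

### A.4 Proof of Theorem 9

It suffices to show $\mathbb ER_n\le C\delta n\log n$, since $(1+\gamma)/q\le1/2$. If $C_0\delta>1/2$, this follows from $R_n\le n$. Otherwise $\delta<1$, so $K\eta\le\delta$ and $\eta\le\zeta\le1/(2K)$. In particular, $\mu_a\le2p_a$ and $\zeta/p_a\le1$.

We have $|U_a|\le3/(\kappa\eta)$, so policy returns are bounded by $1/2$. Their capital-weighted sum is zero by the definition of $\mu$. Thus Lemma 5 applies. We work on its event and that of Proposition 6, which together have probability at least $1-7/n$.

Now $\mathbb E_tU_a^2\le C/p_a$, and Jensen's inequality gives $\mathbb E_t(\sum_a\mu_aU_a)^2\le CK$. Write $a^\star=\pi_t^\star$ and $P=\sum_t1/p_{t,a^\star}$. Lemma 5 for $\pi^\star$ yields

$$
\sum_t\mathbb E_t\Big(U_{a^\star}-\sum_a\mu_aU_a\Big)\le\frac{CD}\eta+C_2\eta(P+Kn),
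$$

where $C_2$ does not depend on $C_0$.

Substitute $\mathbb E_tU_a=m_a+b_a+\zeta/p_a$. Apply Proposition 6 to $\pi^\star$ and to $\mu$, using $\sum_a\mu_a/p_a\le2K$. This gives

$$
\sum_t\Big(m_{a^\star}-\sum_a\mu_am_a\Big)\le C\delta n\log n+2K\zeta n+\Big(C_2\eta+\frac{C_1\delta}K-\zeta\Big)P .
$$

Choose $C_0=1+C_1+C_2$. Since $\eta\le\delta/K$, the coefficient of $P$ is then nonpositive. Replacing $\mu$ by $p$ adds at most $K\zeta n=C_0\delta n$. Finally, $\mathbb ER_n=\mathbb E\sum_t(\max_am_a-\sum_ap_am_a)$, and the failure event contributes at most $7$. ∎

## Appendix B. Proofs for the Lower Bounds

### B.1 Proof of Proposition 7

Write $\Delta^2_hv(r)=v(r+h)-2v(r)+v(r-h)$. Choose $B$ for which (1) fails at exponent $\gamma'$. Let $\chi(r)=(1-\operatorname{dist}(r,[0,1]))_+$ and define

$$
Q(h)=h^{-1-\gamma'}\sup_{F\in\mathcal F_B}\sup_r\chi(r)\,|\Delta_h^2v_F(r)|,\qquad0<h\le1.
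$$

The Lipschitz bound gives $Q(h)\le Ch^{-\gamma'}$.

**Step 1: $Q$ is unbounded.** Suppose it is bounded, and let $[r,r+h]\subset[0,1]$. The chord slopes of $v_F$ on $[r,r+2^{-i}h]$ and $[r,r+2^{-i-1}h]$ differ by at most $C(2^{-i}h)^{\gamma'}$. Summing over $i$ shows that $v_F'(r)$, when it exists, is within $Ch^{\gamma'}$ of the chord slope on $[r,r+h]$. The same holds for $v_F'(r+h)$. This proves (1), a contradiction.

**Step 2: A limiting sequence.** Choose $h_k\in[1/k,1]$ with $Q(h_k)\ge\frac12\sup_{[1/k,1]}Q$. Then $Q(h_k)\to\infty$ and $h_k\to0$. Choose $(F_k,r_k)$ attaining at least half the supremum in $Q(h_k)$. For $j\in\mathbb Z$, set

$$
a_k=\frac{h_k^{1+\gamma'}Q(h_k)}{\chi(r_k)},\qquad y_k(j)=\frac{\Delta^2_{h_k}v_{F_k}(r_k+jh_k)}{a_k}.
$$

Then $|y_k(0)|\ge1/2$, and $h_k^{1+\gamma'}\le a_k\le Ch_k$ for large $k$. The upper bound on $a_k$ implies $\chi(r_k)\ge ch_k^{\gamma'}$. Since $\chi$ is Lipschitz and $\gamma'<1$, we get $\chi(r_k+jh_k)/\chi(r_k)\to1$ for each fixed $j$. Hence $\limsup_k|y_k(j)|\le1$.

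Along a subsequence, $y_k$ converges pointwise to a sequence $y$ with $|y|\le1$ and $|y(0)|\ge1/2$. For an integer $M\ge1$ and large $k$, the choice of $h_k$ gives

$$
\Big|\sum_j(M-|j|)_+\,y_k(j)\Big|=\frac{|\Delta^2_{Mh_k}v_{F_k}(r_k)|}{a_k}\le2M^{1+\gamma'}.
$$

The same bound holds for $y$. If $y$ were constant, the left side would be at least $M^2/2$ for every $M$. Thus $y$ is bounded and nonconstant.

**Step 3: High differences oscillate.** Let $\nabla$ denote the forward difference, and put $N=L+2$. The sequence $\nabla^Ny$ is not identically zero, since a bounded polynomial sequence is constant.

Suppose that it has at most $L$ sign changes, ignoring zeros. There is then a polynomial $P$ of degree at most $L$, with roots at half-integers, such that $P(j)\nabla^Ny(j)\ge0$ for all $j$, with strict inequality somewhere. Let $\phi\ge0$ be smooth, compactly supported, and equal to one near zero. The $N$-th derivative of $P(x)\phi(x/M)$ is $O(M^{L-N})$, on a support of length $O(M)$. Summing by parts $N$ times gives

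$$
\sum_jP(j)\,\phi(j/M)\,\nabla^Ny(j)=O(M^{1+L-N})=O(1/M).
$$

The left side is bounded away from zero for large $M$, a contradiction. Hence there are integers $j_0<\dots<j_{L+1}$ at which $\nabla^Ny$ has strictly alternating signs. For large $k$ in the subsequence, the same holds for $\nabla^Ny_k$, with magnitudes at least a fixed $c>0$.

**Step 4: The two distributions.** By the binomial formula,

$$
a_k\nabla^Ny_k(j)=\sum_{i=0}^{N+2}(-1)^{N-i}\binom{N+2}i v_{F_k}\big(r_k+(j+i-1)h_k\big).
$$

The positive and negative coefficients each have total magnitude $2^{N+1}$. So the right side equals $2^{N+1}(v_G-v_{G'})(r_k+jh_k)$, where $G$ and $G'$ are mixtures of translates of $F_k$ that do not depend on $j$.

Translate both so that $r_k+j_0h_k$ moves to zero, and exchange them if necessary. For large $k$ they lie in $\mathcal F_{B+4}$. They form a reversal of width $(j_{L+1}-j_0)h_k$ and amplitude at least $c2^{-N-1}h_k^{1+\gamma'}$. ∎

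### B.2 Proof of Proposition 8

It suffices to treat $\mathcal G_s$, since $\mathcal G_1\subset\mathcal G_\uparrow$. We take $K=d=2$. Further coordinates can be set to zero, and further arms can be copies of arm 2. No constant in this proof depends on $L$.

**Step 1: A family of reward laws.** Fix $F_0\in\mathcal F$. Since $\psi$ is monotone and takes both signs, for large $M$ the translates $F_\pm$ of $F_0$ by $\pm M$ satisfy $v_{F_+}\ge c$ and $v_{F_-}\le-c$ on $[0,1]$. The convolution $\bar F=F_0*\operatorname{Unif}[-M,M]$ has curvature $(v_{F_+}-v_{F_-})/(2M)\ge c/M$ there.

For $G\in\mathcal F_{B+1}\cup\{\bar F\}$ and $\vartheta\in[0,1]$, put

$$
F_G^\vartheta=\lambda\bar F+\lambda G+(1-2\lambda)\{(1-\vartheta)F_-+\vartheta F_+\},
$$

where $\lambda>0$ is a small constant. For large enough $\Lambda$, these laws meet the support and curvature conditions of Assumption 2. For $r\in[0,1]$, the equation $T(F_G^\vartheta)=r$ has the solution

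$$
\vartheta_G(r)=\frac{-v_{F_-}(r)-\frac\lambda{1-2\lambda}\{v_{\bar F}(r)+v_G(r)\}}{v_{F_+}(r)-v_{F_-}(r)}. \tag{7}
$$

For small enough $\lambda$, this lies in $[c_1,1-c_1]$ and is $C_3$-Lipschitz, uniformly in $G$. It is strictly increasing, because $v_{F_G^\vartheta}(r)$ strictly decreases in $r$ and strictly increases in $\vartheta$.

For a small $\Delta>0$ and $\sigma=\pm1$, we use the indices and contexts

$$
\beta_1=\big(\sqrt{1-16\Delta^2},\,4\sigma\Delta\big),\quad
\beta_2=\big(\sqrt{1-16\Delta^2},\,-4\sigma\Delta\big),\quad
x(z)=\Big(\frac z{\sqrt{1-16\Delta^2}},\,\frac12\Big).
$$

For $0\le z\le1/2$, the context $x(z)$ is in the unit ball, and the two index values are $z\pm2\sigma\Delta$.

**Step 2: Part (a).** Use the single context $x(0)$, the link $g_0(z)=1/2+z/4$, and the laws $F_{\bar F}^\vartheta$ with values $1/2\pm\sigma\Delta/2$. Each observation contributes Kullback–Leibler divergence at most $C\Delta^2$ between the two signs. Take $\Delta=c/\sqrt n$ with $c$ small. By Pinsker's inequality, the two histories are then within total variation $1/2$.

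Each arm has regret $\Delta$ under one of the signs. The two expected regrets therefore sum to at least $n\Delta/2$.

**Step 3: Placing the reversals.** For part (b), let $b=C_4h^{1/s}$ with $C_4$ large, and let $J=\lfloor1/(2b)\rfloor$. Contexts are uniform on the points $x(z_j)$, where $z_j=jb$ for $j\in[J]$.

Fix $j$ and translate the reversal by $g_0(z_j)$. Denote the translated laws and points again by $G,G',r_i$. At context $x(z_j)$, arms 1 and 2 will have laws $F_G^\vartheta$ and $F_{G'}^\vartheta$, with the *same* $\vartheta$.

By (7), $(-1)^i(\vartheta_{G'}-\vartheta_G)(r_i)\ge c_2\omega$. Set $\Delta=c_2\omega/(2C_3)$. The function $\vartheta_{G'}-\vartheta_G$ is $2C_3$-Lipschitz and changes sign within the window, so $\Delta\le h$.

For either $\sigma$, the function $\vartheta_{G'}(r)-\vartheta_G(r+\sigma\Delta)$ still has sign $(-1)^i$ at $r_i$. By continuity, for $i=1,\dots,L+1$ there is $r_i'\in(r_{i-1},r_i)$ with

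$$
\vartheta_i:=\vartheta_{G'}(r_i')=\vartheta_G\big(r_i'+(-1)^i\Delta\big).
$$

The numbers $\vartheta_1<\dots<\vartheta_{L+1}$ lie in an interval of length $C_3h$. At $\vartheta=\vartheta_i$, the value of arm 1 minus that of arm 2 is exactly $(-1)^i\Delta$.

**Step 4: Two priors.** Let $a_i=\prod_{l\ne i}|\vartheta_i-\vartheta_l|^{-1}$. The divided-difference identity states that

$$\sum_{i=1}^{L+1}(-1)^ia_iP(\vartheta_i)=0$$

for every polynomial $P$ of degree less than $L$. Under sign $\sigma$, draw $i$ among the indices with $(-1)^i=\sigma$, with probability proportional to $a_i$. Do this independently for each $j$. The two resulting laws of $\vartheta$ have the same moments of every order less than $L$.

Every draw is a valid instance. Let $c_j=r_i'+\sigma\Delta/2-g_0(z_j)$, so that $|c_j|\le2h$. Let $\phi$ be a fixed smooth bump with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Define

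$$
g(z)=g_0(z)+\sum_{j=1}^Jc_j\,\phi\Big(\frac{z-z_j}b\Big).
$$

The bumps have disjoint supports and $h/b^s\le1$, so the Hölder norm of $g$ is bounded by a constant. Also $h/b\le1/C_4$. For large $C_4$ we therefore have $g'\in[1/8,3/8]$ and $2\Delta\le b/4$. For small $h$, the range of $g$ lies in $[0,1]$. Finally,

$$g(z_j+2\sigma\Delta)=r_i'+\sigma\Delta,\qquad g(z_j-2\sigma\Delta)=r_i',$$

which are the values of the two arms.

**Step 5: Indistinguishability.** At context $x(z_j)$, the reward of either arm can be generated from one Bernoulli($\vartheta$) coin and randomness that does not depend on the instance. It therefore suffices to bound the total variation between the two joint laws of all contexts and coins.

Condition on the contexts, and suppose that $x(z_j)$ occurs $N_j$ times. Use $\operatorname{Bernoulli}(\vartheta_1)^{\otimes N_j}$ as the reference measure. The likelihood ratio at $\vartheta$ is

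$$
\sum_{S\subset[N_j]}\Big(\frac{\vartheta-\vartheta_1}{\sqrt{\vartheta_1(1-\vartheta_1)}}\Big)^{|S|}\chi_S,
$$

where $\chi_S$ is the product of the standardized coins in $S$. The $\chi_S$ are orthonormal. When the two mixtures are subtracted, all terms with $|S|<L$ cancel. By Cauchy–Schwarz, the total variation at context $j$ satisfies

$$
\mathrm{TV}_j^2\le\sum_{k\ge L}\binom{N_j}k(Ch)^{2k}.
$$

Since $\mathbb E\binom{N_j}k\le(n/J)^k$, we get $\mathbb E\,\mathrm{TV}_j^2\le\sum_{k\ge L}(Cnh^q)^k$. If $n\le ch^{-q+2/L}$ with $c$ small, then $Cnh^q\le h^{2/L}/8$, and this sum is at most $h^2/4$.

Given the contexts, the $J\le1/h$ groups of coins are independent under each prior. The overall total variation is therefore at most $J\cdot h/2\le1/2$. Arm 1 is better by $\Delta$ everywhere under one prior, and arm 2 under the other. The two Bayes regrets sum to at least $n\Delta/2$, which proves (b). ∎

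### B.3 Proof of Corollary 11

The upper bounds follow from Theorem 9, and the $\sqrt n$ lower bound from Proposition 8(a). With $c$ as in Proposition 8, take $h=(ce^{-2}/n)^{1/q}$ and $L=\lceil\log(1/h)\rceil$. For large $n$ we have $h\le c$, $\ L\le C\log n$ and $n\le ch^{-q+2/L}$. It remains to exhibit reversals.

**Expectiles.** Here $v_F(r)=(1-\tau)(\mathbb E_FY-r)+(2\tau-1)\mathbb E_F(Y-r)_+$. Put $u=h/(2L+4)$ and write $[y]$ for the point mass at $y$. There are probability measures $G,G'$ on $[0,h]$ with

$$
G-G'=\frac1{2L+4}\sum_{i=0}^{L+1}(-1)^i\big\{[2iu]-2[(2i+1)u]+[(2i+2)u]\big\}.
$$

They have equal means. At $r_i=(2i+1)u$,

$$(v_G-v_{G'})(r_i)=(-1)^i\frac{(2\tau-1)u}{2L+4}.$$

After exchanging $G$ and $G'$ if necessary, this is a reversal with $\omega\ge ch/L^2$.

**Quantiles.** Here $v_F(r)=\tau-F(r)$. Let $G'$ have the trapezoidal density that equals $1/4$ on $[-1,1]$ and vanishes outside $[-3,3]$. Put $u=h/(L+2)$ and define the distribution function

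$$G(r)=G'(r)-c'u^{1+\gamma}\sin^3(\pi r/u)\,\mathbb 1\{0\le r\le h\}.$$

The perturbation of the density has supremum and $\gamma$-Hölder constant $O(c')$, so $G\in\mathcal F_3$ for a small constant $c'$. The points $r_i=(i+1/2)u$ give a reversal with $\omega=c'u^{1+\gamma}\ge ch^{1+\gamma}/L^2$.

In both cases Proposition 8(b) gives the stated lower bound, up to a factor $\log^2n$. ∎
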